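# A Normal Form for Generic ReLU Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when two generic ReLU networks, of any depths and widths, compute the same function. Each such network reduces to a normal form with one unit for every connected piece of a neuron's visible zero set, in which two units are joined only if their pieces cross. Two networks are functionally equivalent exactly when their normal forms agree. The function also determines a finite-dimensional vector space that contains the hidden activations of all its generic realizations. We obtain semi-algebraic descriptions of the generic fibers in every fully connected architecture, and a formula for their dimension. The equations are indexed by the pieces and their pairwise crossings, rather than by linear regions. Finally, we show that these fibers encode generic low-rank matrix completion for every rank and observation pattern.

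## 1 Introduction

How much of a neural network is determined by the function it computes? The parameters computing a given function form its *fiber*. For ReLU networks, fibers are invariant under permuting and positively rescaling hidden neurons, but on open sets of parameters they are larger than these operations explain (Grigsby et al., 2023). Their structure governs the local dimension of the model, the weights that can be recovered from queries, and the extent to which hidden features are properties of the function.

Two kinds of results are available. The first gives conditions under which a fiber is trivial (Rolnick and Kording, 2020; Phuong and Lampert, 2020; Grillo and Montúfar, 2026). The second describes nontrivial fibers. This has been done for one hidden layer (Petzka et al., 2020; Ramakrishnan, 2026). Gegenfurtner et al. (2026) did it for generic networks with two hidden layers, the first no wider than the input.

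Gegenfurtner et al. leave wider and deeper networks open. They show that the problem does not reduce to consecutive pairs of layers. They also point out that the image of a prefix of the network becomes complicated, and that different layers may produce the same breakpoints.

We treat all depths and widths by working with pairs of neurons, taken from any two layers. We cut the visible zero set of each neuron into its connected components, which we call *sheets*. The function determines each preactivation near each of its sheets, up to a scalar. Any dependence between two sheets that do not meet can be eliminated, and the network that remains is unique.

### 1.1 Our Contributions

1. **A normal form.** Every generic network has a unique reduced form. Two generic networks, possibly of different architectures, compute the same function if and only if their reduced forms agree (Theorem 7). This includes residual, densely connected and leaky ReLU networks.

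2. **Linear rigidity of hidden features.** The hidden activations of all generic realizations of a function lie in one vector space, whose dimension is controlled by the number of sheets (Theorem 5).

3. **Fibers at any depth.** We describe the generic fiber in every fully connected architecture as a finite union of semi-algebraic sets (Theorem 9). Their equations involve single sheets and crossing pairs, and they determine the functional dimension (Theorem 10).

4. **A basis of continuous symmetries.** For networks that are nowhere locally constant and have one sheet per neuron, every infinitesimal symmetry combines scalings with one explicit move per pair of disjoint sheets in different layers (Theorem 11).

5. **Matrix completion.** With four hidden layers, the functional dimension already encodes the rank function of every low-rank matrix completion matroid (Theorem 12).

### 1.2 Related Work

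The closest work is Gegenfurtner et al. (2026), whose question we take up. Our notion of genericity includes theirs. For shallow networks, our normal form is essentially the representation by weighted hyperplanes used there and by Petzka et al. (2020) and Dereich and Kassing (2022).

Transversality of bent hyperplanes and the resulting cubical structure are due to Grigsby and Lindsey (2022) and Masden (2025). The idea of reading layer order and weights from the bending of one zero set at another comes from Rolnick and Kording (2020), Phuong and Lampert (2020) and Carlini et al. (2020). Grillo and Montúfar (2026) develop it systematically. Our Theorem 3 is a version of this idea.

Rolnick and Kording list four ways in which the zero sets of two neurons can be disjoint. They exhibit a symmetry in one case and note that the others depend on the network. Grigsby et al. (2023) give a partial list of further mechanisms. For connected zero sets, Theorem 11 treats all four cases.

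Functional dimension was introduced by Grigsby et al. (2025). Stock and Gribonval (2023), Bona-Pellissier et al. (2022) and Finkel et al. (2026) study local identifiability and dimension through the activation patterns of a sample or of the whole domain. We show that the patterns along sheets and their crossings, at a few marked points, suffice.

Zhang and Bölcskei (2026) prove that the axioms of many-valued logic form a complete rewriting system for ReLU networks on a box. That result needs no transversality. It does not select one representative per function or describe the fiber inside an architecture.

Our expansions resemble truncated power bases for splines on cross-cut partitions (Chui and Wang, 1983). Orienting separating hypersurfaces from a base point, and sorting pairs into crossing and nested ones, is familiar from Sageev (1995).

## 2 Preliminaries

We compare functions on a domain $\Omega\subseteq\mathbb R^d$ that is the interior of a full-dimensional polyhedron, such as $\mathbb R^d$ or a box. "Near" means "on a neighborhood of".

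**ReLU networks.** A network has finitely many hidden neurons $v$, each in a layer $\ell(v)\in[L]$. Their preactivations and activations are
$$z_v=\alpha_v+\sum_{\ell(u)<\ell(v)}w_{vu}a_u,\qquad a_v=[z_v]_+, \tag{1}$$
where $\alpha_v$ is an affine function of the input. The output $f_\theta=z_{\rm out}$ is given by the same formula, with values in $\mathbb R^m$ and $\ell({\rm out})=L+1$.

In a *dense* architecture all coefficients are free. A *plain* architecture is the usual fully connected one: only consecutive layers are joined, and $\alpha_v$ is constant for $\ell(v)>1$. Its parameter space $\Theta$ is a linear subspace of the dense one. The remaining coordinates are the *skip connections*. Residual networks and leaky ReLU networks, with negative slope in $(0,1)$, can be written in the form (1) with the same preactivations.

**Masks.** A *mask* is a set $S$ of hidden neurons. Replacing $a_u$ by $z_u$ for $u\in S$, and by $0$ otherwise, gives affine functions $z_v^S$ and $f^S$.

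Let $\gamma^S_{vu}$ be the sum of the weight products along all paths from $u$ to $v$ whose interior neurons lie in $S$. It is zero unless $\ell(u)<\ell(v)$. For plain networks it is an entry of a masked product $W^{(j)}D_{S_{j-1}}\cdots D_{S_i}W^{(i)}$, or a column of one if $v={\rm out}$. The linear equations in (1) alone imply
$$z_v=z_v^S+\sum_u\gamma^S_{vu}\,(a_u-\mathbf 1_{u\in S}\,z_u). \tag{2}$$
Put $S(x)=\{v:z_v(x)>0\}$ and $Z(x)=\{v:z_v(x)=0\}$. Then, near $x$,
$$z_v=z_v^{S(x)}+\sum_{u\in Z(x)}\gamma^{S(x)}_{vu}a_u. \tag{3}$$

**The live set.** Remove from $\Omega$ the closure of the set of points near which $f_\theta$ is constant. What remains is the *live set* $U$. It is open and depends only on $f_\theta$. The gradient of $f_\theta$ vanishes almost everywhere off $U$. From Section 3 on, we assume that $f_\theta$ is not constant, so that $U\ne\emptyset$.

**Functional dimension.** An *infinitesimal symmetry* is a direction in parameter space along which the derivative of $f_\theta(x)$ vanishes for every $x\in\Omega$ with $Z(x)=\emptyset$. These directions form a linear space. Its codimension is the *functional dimension* $\dim_{\rm fun}(\theta)$.

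**Generic parameters.** We require transversality and the absence of cancellations.

**Definition 1.** A network is *generic* if the following hold at every $x\in U$.

- **(G1)** The gradients of the functions $z_v^{S(x)}$, $v\in Z(x)$, are linearly independent.
- **(G2)** $\gamma^{S(x)}_{vu}\neq0$ whenever $u\in Z(x)$, $v\in Z(x)\cup\{{\rm out}\}$ and $\ell(u)<\ell(v)$.

For plain networks we also require:

- **(G3)** Every input at which all hidden layers have an active neuron lies in $U$.

**Lemma 2.** *In a plain architecture, almost every parameter is generic, and so is every parameter that is generic in the sense of Gegenfurtner et al. (2026). For these parameters, $U$ is the set of inputs at which all hidden layers have an active neuron. Almost every dense, residual or leaky ReLU network is generic with $U=\Omega$.*

## 3 Sheets and Hidden Features

This section identifies what the function reveals about individual neurons. The proofs are in Appendix A.

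**Sheets.** Let $\theta$ be generic. A *sheet* of neuron $v$ is a connected component $\Gamma$ of $\{x\in U:z_v(x)=0\}$. We write $v(\Gamma)=v$, $z_\Gamma=z_v$ and $\ell(\Gamma)=\ell(v)$.

Two distinct sheets *cross* if they meet. We write $\Delta\prec\Gamma$ if they cross and $\ell(\Delta)<\ell(\Gamma)$. A point is *simple* if it lies on exactly one sheet, and *double* if it lies on exactly two. The *chambers* are the components of $U$ minus the sheets.

Let $s$ be the number of sheets and $c$ the number of components of $U$. Both are finite, since all these sets are semi-algebraic.

**Theorem 3.** *Let $\theta$ and $\eta$ be generic networks, of any architectures, with $f_\theta=f_\eta$. Then they have the same sheets and the same relation $\prec$. For each sheet $\Gamma$ there is a constant $\lambda_\Gamma\ne0$ such that $z^\eta_\Gamma=\lambda_\Gamma z^\theta_\Gamma$ near $\Gamma$.*

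**The feature space.** The two networks may group the sheets into neurons and layers differently, and their preactivations may differ away from the sheets. The following space is unaffected by these differences.

**Definition 4.** For $0\le k\le L$, let $V_k$ be the space of functions on $U$ that, near each point $x$, have the form
$$\text{affine}+\sum_{v\in Z(x),\ \ell(v)\le k}t_v\,a_v$$
with real coefficients that may depend on $x$. The *feature space* is $V=V_L$.

**Theorem 5.** *Let $\theta$ be generic.*

1. *The space $V$ depends only on $f_\theta$. It contains the restriction to $U$ of every hidden activation of every generic network computing $f_\theta$.*
2. *We have $\dim V\le c(d+1)+s$.*
3. *Suppose $N_*$ neurons of $\theta$ have a sheet. Then the affine functions and the activations of $\theta$ span a subspace of $V$ of codimension at most $(c-1)(d+1)+s-N_*$.*

In particular, suppose that $U$ is connected and no neuron of $\theta$ has more than one sheet. Then, on $U$, every hidden neuron of every equivalent generic network is an affine combination of the inputs and the hidden neurons of $\theta$. This holds however wide or deep the other network is.

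Genericity is needed. The networks $[x]_++[y-[x]_+]_+$ and $[y]_++[x-[y]_+]_+$ both compute $\max(0,x,y)$. Their activations span different spaces modulo affine functions, and both violate (G2).

## 4 The Normal Form

We first give every sheet its own unit, and then remove all connections between disjoint sheets. The proofs are in Appendix B.

Fix a component $K$ of $U$. If every sheet in $K$ separates $K$, put $X=K$. This is the case whenever $K$ is simply connected, and in particular when $U=\Omega$. Otherwise, let $X$ be the universal cover of $K$.

We pull all functions back to $X$ and define sheets and the spaces $V_k$ there as before. A cover may have infinitely many sheets, but all sums below are locally finite.

Every sheet $\Gamma$ of $X$ has exactly two complementary components, its *sides*. Fix a base point $x_0\in X$ on no sheet. Let $\chi_\Gamma$ be the indicator of the side that does not contain $x_0$.

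**Definition 6.** A *sheet network* for $\theta$ on $X$ is a presentation
$$\zeta_\Gamma=\alpha_\Gamma+\sum_{\ell(\Delta)<\ell(\Gamma)}A_{\Gamma\Delta}h_\Delta,\qquad h_\Gamma=\chi_\Gamma\zeta_\Gamma,\qquad f_\theta=\alpha+\sum_\Gamma A_{{\rm out},\Gamma}h_\Gamma,$$
in which $\alpha$ and the $\alpha_\Gamma$ are affine, and each $\zeta_\Gamma$ is a nonzero multiple of $z_\Gamma$ near $\Gamma$. It is *reduced* if $A_{\Gamma\Delta}=0$ unless $\Delta\prec\Gamma$. *Rescaling* multiplies $\zeta_\Gamma$ by a nonzero number and divides the outgoing weights of $h_\Gamma$ by that number.

**Unfolding.** Let $\varepsilon_\Gamma\in\{\pm1\}$ be the sign of $z_\Gamma$ near $\Gamma$ on the side where $\chi_\Gamma=1$. Then
$$a_v=\mathbf 1_{v\in S(x_0)}\,z_v+\sum_{v(\Gamma)=v}\varepsilon_\Gamma\,\chi_\Gamma z_v. \tag{4}$$
Substituting (4) into (2) gives a sheet network with $\zeta_\Gamma=z_\Gamma$ and $A_{\Gamma\Delta}=\varepsilon_\Delta\gamma^{S(x_0)}_{v(\Gamma)v(\Delta)}$. We call it the *unfolding* of $\theta$.

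The unfolding forgets everything outside $U$, the neurons without sheets, and the grouping of sheets into neurons. Up to rescaling, it also forgets their orientations. This accounts for the symmetries found by Gegenfurtner et al. (2026). Their layerwise symmetries flip neurons and modify linear ones. Their two symmetries from layer composition do the same on $U$, because a neuron whose hyperplane is hidden is linear there.

**Sliding.** For disjoint sheets $\Delta$ and $\Gamma$, let $h_\Delta^\Gamma$ be $\zeta_\Delta$ times the indicator of the side of $\Delta$ that does not contain $\Gamma$. Thus $h_\Delta^\Gamma$ is $h_\Delta$ or $\zeta_\Delta-h_\Delta$, and it vanishes near $\Gamma$. That side is connected, so $\chi_\Gamma$ takes a constant value $\epsilon\in\{0,1\}$ on it. Hence
$$\chi_\Gamma\,(\zeta_\Gamma+t\,h^\Gamma_\Delta)=h_\Gamma+\epsilon t\,h^\Gamma_\Delta .$$
If $\ell(\Delta)<\ell(\Gamma)$, we may therefore add $t\,h_\Delta^\Gamma$ to $\zeta_\Gamma$ and subtract the resulting change wherever $h_\Gamma$ is used. We call this a *slide*. We also allow the units of one layer to slide along several sheets at once. The simplest example is
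$$[x+1+t[x]_+]_+=[x+1]_++t[x]_+\qquad(t\ge-1).$$

**Theorem 7 (Normal form).**

1. *On each $X$, a generic network has a reduced sheet network, unique up to rescaling. It is obtained from the unfolding by sliding the units of layers $2,\dots,L$ in turn.*
2. *Two generic networks, of any depths and widths, compute the same function if and only if they have the same live set and, for common base points, the same reduced sheet networks up to rescaling.*

Here two reduced networks are the same if their sheets and coefficients agree. The layer numbers play no role.

*Proof sketch.* The affine functions and the units form a basis of $V$, whichever side of each sheet is used. To reduce the unit of $\Gamma$, expand $z_\Gamma$ in the basis in which all sheets disjoint from $\Gamma$ are turned away from it. Those terms vanish near $\Gamma$ and can be removed. The remaining coefficients are determined by $z_\Gamma$ near $\Gamma$, and so by the function, according to Theorem 3. ∎

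## 5 Generic Fibers at Any Depth

We now return to a fixed architecture. Let $\theta$ be generic and $f=f_\theta$. Let $\mathcal A$ be any plain architecture with $d$ inputs and $m$ outputs, for instance that of $\theta$. In this section, sheets are subsets of $U$. The proofs are in Appendix C.

**Marked points.** Choose:

- a point $x_K$ on no sheet, in each component $K$ of $U$;
- a simple point $p_\Gamma$ on each sheet $\Gamma$;
- for each pair $\Delta\prec\Gamma$, a double point $q\in\Gamma\cap\Delta$. If $X\neq K$, choose one on each component of $\Gamma\cap\Delta$.

Let $e$ be the number of marked double points. If $U=\Omega$, then $e\le\binom s2$. We write $\gamma_{\Gamma\Delta}(q)$ and $\gamma_{{\rm out},\Gamma}(p_\Gamma)$ for the coefficients in (3) of the network $\theta$ at these points.

**Definition 8.** A *labeling* $\sigma$ assigns a neuron $\sigma(\Gamma)$ of $\mathcal A$ to each sheet and a mask $\sigma(C)$ of $\mathcal A$ to each chamber, subject to two conditions.

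1. The masks on the two sides of a simple point of $\Gamma$ differ exactly in $\sigma(\Gamma)$.
2. Crossing sheets $\Delta,\Gamma$ receive different neurons, and $\Delta\prec\Gamma$ if and only if $\ell(\sigma(\Delta))<\ell(\sigma(\Gamma))$.

There are finitely many labelings. For $x\in U$, let $\sigma(x)$ be the intersection of the masks of the chambers around $x$. Each sheet has a sign $o_\Gamma$ such that, near $\Gamma$, the mask contains $\sigma(\Gamma)$ exactly where $o_\Gamma z_\Gamma>0$.

**The equations.** Consider a parameter $\eta$ of $\mathcal A$ and nonzero numbers $\lambda_\Gamma$ of sign $o_\Gamma$. At the marked points we impose
$$
\begin{aligned}
z^{\sigma(p_\Gamma)}_{\sigma(\Gamma)}(\eta)&=\lambda_\Gamma\,z_\Gamma\quad\text{near }p_\Gamma, &&\text{(E1)}\\
|\lambda_\Delta|\;\gamma^{\sigma(q)}_{\sigma(\Gamma)\sigma(\Delta)}(\eta)&=\lambda_\Gamma\,\gamma_{\Gamma\Delta}(q), &&\text{(E2)}\\
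|\lambda_\Gamma|\;\gamma^{\sigma(p_\Gamma)}_{{\rm out},\sigma(\Gamma)}(\eta)&=\gamma_{{\rm out},\Gamma}(p_\Gamma), &&\text{(E3)}\\
f^{\sigma(x_K)}(\eta)&=f\quad\text{near }x_K. &&\text{(E4)}
\end{aligned}
$$
These are $(d+1+m)s+e+cm(d+1)$ polynomial equations in $(\eta,\lambda)$. Up to the scalars $\lambda$, they prescribe selected entries of masked matrix products and the corresponding offsets.

Let $F_\sigma$ be the semi-algebraic set of all $\eta$ that solve (E1)–(E4) for some $\lambda$ and satisfy the following sign conditions.

- **(I)** On each chamber $C$, the function $z_v^{\sigma(C)}(\eta)$ is nonnegative for $v\in\sigma(C)$ and nonpositive for $v\notin\sigma(C)$.
- **(H)** At each point of $\Omega\setminus U$, some hidden layer of $\eta$ has no active neuron.

**Theorem 9 (Generic fibers).** *Every $\eta\in F_\sigma$ computes $f$. Conversely, every generic parameter of $\mathcal A$ that computes $f$ lies in some $F_\sigma$.*

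The choice of $\sigma$ records permutations, sign flips, the regrouping of sheets into neurons, and their transfer between layers.

## 6 Continuous Symmetries

We next study the fiber near $\theta$. The proofs are in Appendix D.

**The dimension of a fiber.** Let $\theta\in\Theta$ be plain and generic. Take its own architecture and its own labeling, so that $\eta=\theta$ and $\lambda=1$ solve (E1)–(E4). Add the equations
$$f^{S(x)}(\eta)=f_\theta(x)\qquad\text{for }x\in\Omega\setminus U\text{ with }Z(x)=\emptyset. \tag{E5}$$
These amount to at most $L$ equations in $\mathbb R^m$. Indeed, $S(x)$ misses some hidden layer by (G3), and both sides depend on $x$ only through the last such layer.

**Theorem 10.** *Let $J$ be the Jacobian of (E1)–(E5) with respect to $(\eta,\lambda)$ at $(\theta,1)$. Then*
$$\dim_{\rm fun}(\theta)=\operatorname{rank}J-s\ \le\ (d+m)s+e+m\big(c(d+1)+L\big).$$
*For almost every $\theta$, the entire fiber near $\theta$ is defined by (E1)–(E5), without (I) and (H). There it is a manifold of dimension $\dim\Theta-\dim_{\rm fun}(\theta)$.*

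**One sheet per neuron.** Suppose that $U=\Omega$ and that each neuron $v$ has exactly one sheet $B_v$. Call $(u,v)$ a *disjoint pair* if $\ell(u)<\ell(v)$ and $B_u\cap B_v=\emptyset$.

For such a pair, let $a_u^v$ be the one of $[z_u]_+=a_u$ and $[-z_u]_+=a_u-z_u$ that vanishes near $B_v$. Put $\epsilon=1$ if $z_v>0$ on $B_u$, and $\epsilon=0$ otherwise. Define a direction $\xi_{vu}$ in the dense parameter space as follows:

- add $a_u^v$ to the formula (1) for $z_v$;
- subtract $\epsilon\,w_{v'v}\,a_u^v$ from the formula for every later $z_{v'}$, including the output.

Any term $z_u$ is expanded here by its own formula (1). Finally, let $\mathcal C_v$ be the convex cone of functions in the span of $z_v$ and the $a_u^v$ that have the same sign as $z_v$ everywhere.

**Theorem 11.** *Let $\theta$ be generic with $U=\Omega$. Suppose that each of its $N$ hidden neurons has exactly one sheet, and that there are $D$ disjoint pairs.*

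1. *In the dense architecture, the $N$ scalings and the $D$ directions $\xi_{vu}$ form a basis of the infinitesimal symmetries.*
2. *The map $\eta\mapsto(z_v^\eta)_v$ is a bijection from the dense parameters with the same function and the same preactivation signs as $\theta$ onto $\prod_v\mathcal C_v$.*
3. *Suppose $\theta$ is plain, and let $\Xi$ be the matrix whose columns are the skip-connection parts of the $\xi_{vu}$. Then, in the plain architecture,*
$$\dim_{\rm fun}(\theta)=\dim\Theta-N-D+\operatorname{rank}\Xi .$$

Thus such a dense network has no infinitesimal symmetries beyond scaling if and only if any two sheets from different layers cross. In a plain network, the additional symmetries are exactly the combinations of slides whose skip connections cancel. The matrix $\Xi$ depends only on the weights and on a table recording, for each pair of neurons, whether $z_u$ is positive, is negative, or changes sign on $B_v$.

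For example, two neurons in consecutive layers that are never active together give a slide without skip connections. This is the symmetry observed by Rolnick and Kording (2020).

**Matrix completion.** One might hope to replace the rank in Theorem 10 by a simple count. For $G\subseteq[n]\times[n]$, let $\rho_r(G)$ be the dimension of the projection of the rank-$r$ matrices onto the entries in $G$. This is the rank function of the matrix completion matroid (Király et al., 2015). Its combinatorial description is already intricate for $r=2$ (Bernstein, 2017).

**Theorem 12.** *Let $1\le r\le n$, $d=2n+1$ and $\Omega=\mathbb R^d$. For every $G\subseteq[n]\times[n]$, the plain architecture $(d,d,d,n+r+1,d,1)$ has a nonempty open set of parameters on which, almost everywhere,*
$$\dim_{\rm fun}(\theta)=3d^2+d+1-n^2+\rho_r(G).$$

Any combinatorial formula for the functional dimension must therefore compute $\rho_r(G)$ for all $r$ and $G$. In the construction, the function reveals only the positive entries of a low-rank matrix, as in the decompositions of Saul (2022).

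## 7 Conclusion, Limitations, and Outlook

A generic ReLU network is determined by its function up to the information discarded by unfolding, together with slides and rescaling. This gives a normal form, a common linear space of hidden features, and fiber equations at every depth and width.

The classification concerns generic networks. A generic function can also have nongeneric realizations, and we do not classify those. The normal form uses gated units and skip connections, and it may live on a covering space when the live set has holes.

We make no claim of polynomial running time. There may be exponentially many sheets, and conditions (I) and (H) may be expensive to check. The hardness results discussed by Gegenfurtner et al. (2026) suggest that some such cost is unavoidable.

It would be useful to know how many sheets trained networks have on their data domain, since this controls the codimension in Theorem 5. Another question is whether that theorem has a stable version for networks that compute approximately the same function.

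## Appendix A. Sheets and Hidden Features

### A.1 Local Structure

**Lemma 13.** *Suppose (G1) holds at $x$, and let $k=|Z(x)|$. There is a piecewise linear homeomorphism of $\mathbb R^d$ that sends $x$ to $0$ and whose first $k$ coordinates equal the $z_v$, $v\in Z(x)$, near $x$. The $2^k$ sets on which these coordinates have prescribed signs are convex cones with apex $x$, and the map is affine on each.*

*Proof.* Extend the $z_v^{S(x)}$, $v\in Z(x)$, to affine coordinates centered at $x$. In order of layers, replace $z_v^{S(x)}$ by
$$t_v=z_v^{S(x)}+\sum_{u\in Z(x)}\gamma_{vu}^{S(x)}[t_u]_+,$$
and keep the other coordinates. This substitution is triangular, hence invertible. Its inverse is linear wherever the signs of the $t_v$ are fixed. By (3), $t_v=z_v$ near $x$. ∎

We use the following consequences throughout.

- A small ball around $x\in U$ is cut into $2^k$ *local chambers*, one for each sign vector. Two of them share a facet if and only if their signs differ in exactly one place.
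- For every $Z'\subseteq Z(x)$, there are points $y$ arbitrarily close to $x$ with $Z(y)=Z'$. So simple points are dense in each sheet, and double points are dense in each crossing.
- The sheets form a locally finite family of hypersurfaces that are closed in $U$. The function $z_\Gamma$ changes sign across $\Gamma$.

**Lemma 14.** *Let $x$ lie on a sheet $\Gamma$. Suppose that, in a small ball around $x$, a continuous function $g$ vanishes on $\Gamma$, is affine on each local chamber, and is affine near each simple point of $\Gamma$. Then $g$ is a constant multiple of $z_\Gamma$ near $x$.*

*Proof.* Each local chamber $C$ has a facet in $\Gamma$, so $g=\lambda_Cz_\Gamma$ on $C$. Two chambers adjacent across another sheet share points where $z_\Gamma\neq0$, so their constants agree. Two chambers adjacent across $\Gamma$ share a simple point, near which $g$ and $z_\Gamma$ are both affine. Their constants agree as well. The adjacency graph is a cube, hence connected. ∎

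### A.2 Generic Parameters

*Proof of Lemma 2.* Fix sets $S$ and $Z$ of neurons, and fix all parameters except the biases of the neurons in $Z$. The gradients of the $z_v^S$, $v\in Z$, do not depend on these biases. Their constant terms depend on them through a unitriangular affine map. If the gradients are dependent, the functions therefore have a common zero only for a null set of biases. By Fubini's theorem, (G1) holds at every input, for all parameters outside a null semi-algebraic set.

For dense, residual and leaky networks, $\nabla f^S$ and all $\gamma^S_{vu}$ with $\ell(u)<\ell(v)$ are nonzero polynomials, because they are positive when all weights are. Hence $U=\Omega$ and (G2) hold almost everywhere. For plain networks, the same argument gives the following almost everywhere:

$(*)$ $\gamma_{vu}^S\ne0$ if $\ell(u)<\ell(v)$ and $S$ meets every layer strictly between them, and $\nabla z_v^S\neq0$ if $S$ meets every hidden layer before $v$. Here $v={\rm out}$ is allowed.

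Property $(*)$ implies (G3). Conversely, let $j$ be the first layer with no active neuron at $x$. Lemma 13 gives open sets arbitrarily close to $x$ on which all preactivations of layer $j$ are negative. The function is constant on these sets, so $x\notin U$. This identifies $U$, and (G2) now follows from $(*)$.

Gegenfurtner et al. (2026) require that all masked products have maximal rank, and that every face of codimension $k$ of the canonical polyhedral complex lies in exactly $k$ bent hyperplanes. The rank condition implies $(*)$, by taking singleton masks in the layers of $u$ and $v$.

Now delete from $Z(x)$ the neurons that vanish identically near $x$. They contribute nothing to (3). The remaining neurons are those whose bent hyperplanes contain the face through $x$. By (3), this face is locally the common zero set of their functions $z_v^{S(x)}$, so these functions have independent gradients. By $(*)$, a neuron can be deleted only if some earlier layer has no active neuron at $x$. The previous argument therefore identifies $U$ again, and gives (G1)–(G3). ∎

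### A.3 Rigidity of Sheets

*Proof of Theorem 3.* By (3) and (G2), $f_\theta$ is not affine near any simple point. Thus the union of the sheets is the set of breakpoints of $f_\theta$ in $U$. In particular, $\theta$ and $\eta$ have the same local chambers at each $x\in U$, with the same adjacencies.

The two labelings of these chambers by sign vectors differ by an isomorphism of cube graphs. Every such isomorphism is a signed permutation of the coordinates.

Let $\Gamma$ be a sheet of $\theta$ through $x$. Then some neuron $v'\in Z^\eta(x)$ has the sign of $z_\Gamma$ on all local chambers, or the opposite sign on all of them. Its preactivation vanishes on $\Gamma$ near $x$. At a nearby simple point of $\Gamma$ there are two local chambers, so $v'$ is the only vanishing neuron of $\eta$, and $z_{v'}^\eta$ is affine near that point. Lemma 14 gives $z^\eta_{v'}=\lambda z_\Gamma$ near $x$, with $\lambda\ne0$.

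The pair $(v',\lambda)$ is unique by Lemma 13. It is therefore locally constant in $x$, and so constant on $\Gamma$. It follows that $\Gamma$ is open and closed in the zero set of $z^\eta_{v'}$ in $U$. Being connected, it is a sheet of $\eta$. By symmetry, the sheets coincide.

Finally, let $q$ be a double point of $\Gamma\cap\Delta$. By (3) and (G2), $\Delta\prec\Gamma$ if and only if $z_\Gamma$ is not affine near $q$. This condition is the same for both networks. ∎

### A.4 The Feature Space

The following statements hold on $U$ and on its covers. By (3), we have $z_v\in V_{\ell(v)-1}$, and hence $a_v\in V_{\ell(v)}$. Functions in $V_k$ are continuous, affine on chambers, and affine near simple points of sheets in layers above $k$.

**Lemma 15.** *Let $g\in V_k$ and $\ell(\Gamma)=k$. The coefficient of $[z_\Gamma]_+$ in a local expression of $g$ has the same value $\kappa_\Gamma(g)$ at all points of $\Gamma$. Moreover, $g\in V_{k-1}$ if and only if $\kappa_\Gamma(g)=0$ for all sheets in layer $k$.*

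*Proof.* Take a local expression at $x\in\Gamma$ and a nearby simple point $y\in\Gamma$. Every other activation in the expression has layer at most $k$, so it is affine near $y$. The coefficient is thus the unique $t$ for which $g-t[z_\Gamma]_+$ is affine near $y$. Since simple points are dense in $\Gamma$, the coefficient is well defined and locally constant. The last assertion follows from this description and Definition 4. ∎

*Proof of Theorem 5.* Let $\eta$ be generic with $f_\eta=f_\theta$. Near a point of $\Gamma$, Theorem 3 shows that $[z_\Gamma^\eta]_+$ is a multiple of $[z_\Gamma]_+$ or of $[z_\Gamma]_+-z_\Gamma$. Thus the feature space of $\eta$ is contained in that of $\theta$. By symmetry they are equal, which proves (1).

The space $V_0$ has dimension $c(d+1)$. By Lemma 15, $\dim V_k/V_{k-1}$ is at most the number of sheets in layer $k$. This proves (2).

For $\ell(v)=\ell(\Gamma)$, we have $\kappa_\Gamma(a_v)=1$ if $v=v(\Gamma)$, and $\kappa_\Gamma(a_v)=0$ otherwise. So the $N_*$ activations that have a sheet are linearly independent modulo affine functions. Together with (2), this proves (3). ∎

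## Appendix B. The Normal Form

Throughout this appendix, sheets and the spaces $V_k$ refer to $X$.

### B.1 Sides

**Lemma 16.** *Each sheet $\Gamma$ has exactly two sides. Near $\Gamma$, the function $z_\Gamma$ is positive on one and negative on the other. For any $y\in X$, the sides that do not contain $y$ form a locally finite family.*

*Proof.* By Lemma 13, each point of $\Gamma$ has a connected neighborhood that $\Gamma$ divides into two connected halves, according to the sign of $z_\Gamma$. Since $\Gamma$ is connected, all positive halves lie in one component of $X\setminus\Gamma$, and so do all negative halves. Since $X$ is connected, every component accumulates on $\Gamma$. Thus there are at most two components, and it remains to prove separation when $X$ is simply connected.

Let $O$ be the union of these neighborhoods, which is connected. Apply the Mayer–Vietoris sequence to $X=O\cup(X\setminus\Gamma)$. Since $H^1(X;\mathbb Z)=0$, the locally constant function $\mathbf 1_{z_\Gamma>0}$ on $O\setminus\Gamma$ extends to a locally constant function on $X\setminus\Gamma$. This function distinguishes the two halves.

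For the last claim, enlarge a compact neighborhood of any given point to a compact connected set containing $y$. If a side meets this set and omits $y$, then its sheet meets the set. Only finitely many sheets do so. ∎

To verify (4), consider the function
$$\mathbf 1_{z_v>0}-\sum_{v(\Gamma)=v}\varepsilon_\Gamma\chi_\Gamma .$$
It is locally constant off the sheets of $v$ and does not jump across them. It therefore equals its value at $x_0$ off these sheets. Multiplying by $z_v$ gives (4).

### B.2 Expansions

A *unit* for $\Gamma$ is the product of the indicator of a side of $\Gamma$ with a function in $V_{\ell(\Gamma)-1}$ that is a nonzero multiple of $z_\Gamma$ near $\Gamma$. A *system of units* consists of one unit per sheet, such that the chosen sides form a locally finite family.

**Lemma 17.** *Let $(g_\Delta)$ be a system of units for the sheets in layers at most $k$. Then $V_k$ consists exactly of the sums*
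$$g=\alpha+\sum_{\ell(\Delta)\le k}t_\Delta g_\Delta$$
*with $\alpha$ affine, and the coefficients are unique. If $\Delta$ has maximal layer among the sheets with $t_\Delta\ne0$, then $g$ is not affine near any simple point of $\Delta$.*

*Proof.* Near $\Delta$, the unit $g_\Delta$ is a nonzero multiple of $[z_\Delta]_+$ or of $z_\Delta-[z_\Delta]_+$. Elsewhere it locally agrees with an element of $V_{\ell(\Delta)-1}$. Hence $g_\Delta\in V_{\ell(\Delta)}$ and $\kappa_\Delta(g_\Delta)\ne0$, while $\kappa_{\Delta'}(g_\Delta)=0$ for every other sheet $\Delta'$ of the same layer.

Membership in $V_k$ is a local condition, so all the displayed sums lie in $V_k$. Conversely, let $g\in V_k$. By Lemma 15,
$$g-\sum_{\ell(\Delta)=k}t_\Delta g_\Delta\in V_{k-1}$$
holds if and only if $t_\Delta=\kappa_\Delta(g)/\kappa_\Delta(g_\Delta)$ for all $\Delta$ in layer $k$. Induction gives existence and uniqueness. It ends with $V_0$, which consists of the affine functions because $X$ is connected.

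In the last assertion, $g\in V_{\ell(\Delta)}$ and $\kappa_\Delta(g)\neq0$, so $g$ is not affine near a simple point of $\Delta$. ∎

By Lemmas 16 and 17 and induction on layers, the $h_\Delta$ of any sheet network form a system of units.

Call a system *adapted to $\Gamma$* if every sheet disjoint from $\Gamma$ uses the side that does not contain $\Gamma$. Replacing $h_\Delta$ by $h_\Delta^\Gamma$ for all these sheets gives an adapted system. It is locally finite because each chosen side omits either $x_0$ or a fixed point of $\Gamma$.

**Lemma 18.** *Let $g=\alpha+\sum t_\Delta g_\Delta$ be an expansion in a system adapted to $\Gamma$. The following are equivalent.*

1. *The function $g$ vanishes near $\Gamma$.*
2. *The function $g$ vanishes near some point of $\Gamma$, and for each $\Delta$ crossing $\Gamma$ it is affine near some point of $\Gamma\cap\Delta$.*
3. *We have $\alpha=0$, and $t_\Delta=0$ whenever $\Delta\cap\Gamma\neq\emptyset$.*

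*Proof.* The units of the sheets disjoint from $\Gamma$ are supported on a locally finite family of closed sets that miss $\Gamma$. So, near $\Gamma$, the function $g$ agrees with
$$g'=\alpha+\sum_{\Delta\cap\Gamma\ne\emptyset}t_\Delta g_\Delta .$$
This shows that (3) implies (1). Clearly (1) implies (2).

Assume (2), and suppose that some coefficient $t_\Delta$ of $g'$ is nonzero. Choose such a $\Delta$ of maximal layer, possibly $\Delta=\Gamma$. By (2), $g'$ is affine near a point of $\Gamma\cap\Delta$, and hence near some simple point of $\Delta$. This contradicts Lemma 17. Thus $g'=\alpha$. Since it vanishes on an open set, $\alpha=0$. ∎

### B.3 Existence and Uniqueness

*Proof of Theorem 7.* **Existence.** Suppose that $\zeta_\Delta$ and $h_\Delta$ have been constructed in all layers below $k$, and let $\ell(\Gamma)=k$. Expand $z_\Gamma\in V_{k-1}$ in the system adapted to $\Gamma$:
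$$z_\Gamma=\Big(\alpha_\Gamma+\sum_{\Delta\prec\Gamma}A_{\Gamma\Delta}h_\Delta\Big)+\sum_{\ell(\Delta)<k,\ \Delta\cap\Gamma=\emptyset}t_\Delta h_\Delta^\Gamma .$$
Let $\zeta_\Gamma$ be the expression in parentheses. The last sum vanishes near $\Gamma$, so $h_\Gamma=\chi_\Gamma\zeta_\Gamma$ is a unit. Passing from $z_\Gamma$ to $\zeta_\Gamma$ is a slide along the sheets in that sum.

By Lemma 17, the later preactivations and the output have unique expansions in the new system of units. After layer $L$ we have a reduced sheet network.

**Uniqueness.** Let $f_\eta=f_\theta$, where $\eta=\theta$ is allowed. Take reduced sheet networks $(\zeta,h)$ for $\theta$ and $(\zeta',h')$ for $\eta$. By Theorem 3, they have the same space $X$, the same sheets and the same relation $\prec$. After rescaling, $\zeta'_\Gamma=\zeta_\Gamma$ near every $\Gamma$.

We use induction on the layers of $\theta$. If $h'_\Delta=h_\Delta$ for all $\Delta\prec\Gamma$, then
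$$\zeta_\Gamma-\zeta'_\Gamma=(\alpha_\Gamma-\alpha'_\Gamma)+\sum_{\Delta\prec\Gamma}(A_{\Gamma\Delta}-A'_{\Gamma\Delta})h_\Delta .$$
This is an expansion in the system adapted to $\Gamma$, and it involves only sheets that cross $\Gamma$. It vanishes near $\Gamma$, so Lemma 18 shows that all its coefficients vanish. Hence $h'_\Gamma=h_\Gamma$. The output coefficients then agree by Lemma 17.

**Converse.** A reduced sheet network determines its output by recursion along $\prec$. If the live sets and the reduced networks agree, then $f_\theta=f_\eta$ on $U$. Both gradients vanish almost everywhere off $U$. The continuous piecewise linear function $f_\theta-f_\eta$ is therefore constant on $\Omega$. It is zero because $U\ne\emptyset$. ∎

## Appendix C. Generic Fibers

We return to sheets in $U$ and use the marked points of Section 5.

**Lemma 19.** *Let $g\in V$.*

1. *Fix a sheet $\Gamma$. Suppose that $g$ vanishes near $p_\Gamma$ and is affine near the marked points of all pairs $\Delta\prec\Gamma$. Suppose also that it is affine near all double points of $\Gamma\cap\Delta$, for every other $\Delta$ crossing $\Gamma$. Then $g$ vanishes near $\Gamma$.*
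2. *If $g$ is affine near every $p_\Gamma$ and vanishes near every $x_K$, then $g=0$.*

*Proof.* Pull $g$ back to $X$. Each sheet of $X$ covers a sheet of $K$, so it contains a lift of the marked simple point. If two sheets of $X$ cross, each component of their intersection covers a component of the corresponding intersection in $K$.

Thus the hypotheses of (1) give condition (2) of Lemma 18 for every lift of $\Gamma$, and (1) follows. Under the hypotheses of (2), the last assertion of Lemma 17 shows that $g$ is affine on $X$, and hence zero. ∎

*Proof of Theorem 9.* Fix a labeling. Around $x\in U$, crossing a sheet $\Gamma$ toggles only $\sigma(\Gamma)$, and distinct sheets through $x$ have distinct labels. The masks around $x$ are therefore obtained from $\sigma(x)$ by adding subsets of these labels. Whether $\sigma(\Gamma)$ is present depends only on the sign of $z_\Gamma$. This defines $o_\Gamma$ locally, and it is constant because $\Gamma$ is connected.

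**Necessity.** Let $\eta$ be generic with $f_\eta=f$. By Theorem 3, its neurons and activation patterns define a labeling with $\sigma(x)=S^\eta(x)$, and we obtain numbers $\lambda_\Gamma$ of sign $o_\Gamma$. Conditions (E1), (E4) and (I) are immediate, and (H) follows from (G3).

Near a marked point $q$ of $\Delta\prec\Gamma$, the function $z_\Delta$ is affine, and
$$a^\eta_{\sigma(\Delta)}=[\lambda_\Delta z_\Delta]_+=|\lambda_\Delta|\,[z_\Delta]_++\text{affine}.$$
Apply (3) to both sides of $z^\eta_{\sigma(\Gamma)}=\lambda_\Gamma z_\Gamma$ and compare the coefficients of $[z_\Delta]_+$. This gives (E2). The same comparison for $f_\eta=f$ at $p_\Gamma$ gives (E3).

**Sufficiency.** First assume only (E1)–(E4). On each chamber $C$, define
$$\hat z_v=z_v^{\sigma(C)}(\eta),\qquad \hat a_v=\mathbf 1_{v\in\sigma(C)}\,\hat z_v,\qquad \hat f=f^{\sigma(C)}(\eta).$$
These functions satisfy the linear equations in (1) for $\eta$, and hence (2). We prove the following by induction on the layers of $\eta$:

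> The functions $\hat z_v$ and $\hat a_v$ extend to elements of $V$, and $\hat z_v=\lambda_\Gamma z_\Gamma$ near every sheet $\Gamma$ with $\sigma(\Gamma)=v$.

Assume this for the layers before $v$. Then $\hat z_v\in V$ by (1). Let $\sigma(\Gamma)=v$, and put $g=\hat z_v-\lambda_\Gamma z_\Gamma\in V$. By (E1), $g$ vanishes near $p_\Gamma$.

Near a double point $y\in\Gamma\cap\Delta$, with $u=\sigma(\Delta)$, formula (2) reads
$$\hat z_v=z_v^{\sigma(y)}(\eta)+\gamma_{vu}^{\sigma(y)}(\eta)\,\hat a_u .$$
There are two cases.

- If $\Delta\not\prec\Gamma$, then $\ell(u)\ge\ell(v)$. Both $\hat z_v$ and $z_\Gamma$ are affine near $y$, and so is $g$.
- If $\Delta\prec\Gamma$, the induction hypothesis gives $\hat a_u=[\lambda_\Delta z_\Delta]_+$ near $y$. When $y$ is marked, (E2) then says that $g$ is affine near $y$.

By Lemma 19(1), $g$ vanishes near $\Gamma$. Consequently $\hat a_v=[\lambda_\Gamma z_\Gamma]_+$ near each sheet labeled $v$. Away from these sheets, $\hat a_v$ is locally $\hat z_v$ or $0$. Thus $\hat a_v\in V$, which completes the induction.

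The coordinates of $\hat f-f$ now lie in $V$. They are affine near every $p_\Gamma$ by (E3), and they vanish near every $x_K$ by (E4). Lemma 19(2) gives
$$f^{\sigma(C)}(\eta)=f\quad\text{on every chamber }C. \tag{5}$$

Now assume (I) and (H) as well. By (I) and induction on layers, the $\hat z_v$ are the actual preactivations of $\eta$ on the chambers. So $f_\eta=f$ on $U$. By (H), $f_\eta$ takes only finitely many values off $U$, so its gradient vanishes almost everywhere there. As in the proof of Theorem 7, it follows that $f_\eta=f$ on $\Omega$. ∎

## Appendix D. Continuous Symmetries

Fix a direction $\delta$ in the dense parameter space at a generic $\theta$. A dot denotes the derivative in this direction, with masks held fixed. Thus $\dot z_v$ and $\dot f$ are affine functions on each chamber. We say that $\delta$ *fixes* a sheet $\Gamma$ if $\dot z_\Gamma=\mu_\Gamma z_\Gamma$ near $\Gamma$, for some constant $\mu_\Gamma$.

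**Lemma 20.**

1. *If $\delta$ fixes all sheets in layers below $\ell(v)$, then $\dot z_v$ extends to an element of $V_{\ell(v)-1}$. For $v={\rm out}$, this holds coordinatewise.*
2. *If $\dot f=0$ on all chambers, then $\delta$ fixes every sheet.*

*Proof.* We have
$$\dot z_v=\dot\alpha_v+\sum_u(\dot w_{vu}a_u+w_{vu}\dot a_u),\qquad \dot a_u=\mathbf 1_{z_u>0}\,\dot z_u .$$
If the sheets of $u$ are fixed, then $\dot a_u$ is locally $\dot z_u$, $0$ or $\mu_\Gamma a_u$. Assertion (1) follows by induction.

For (2), assume that the sheets in layers below $\ell(\Gamma)$ are fixed. Then $\dot z_\Gamma\in V_{\ell(\Gamma)-1}$. Let $x$ be a simple point of $\Gamma$, and put $v=v(\Gamma)$ and $S=S(x)$. Identically in the parameters,
$$f^{S\cup\{v\}}-f^S=\gamma^S_{{\rm out},v}\,z_v^S .$$
Both masks occur on chambers, so the derivative of the left side is zero. Differentiating and evaluating at $x$ gives $\gamma^S_{{\rm out},v}\,\dot z_v(x)=0$. By (G2) and the density of simple points, $\dot z_\Gamma$ vanishes on $\Gamma$. Lemma 14 and the connectedness of $\Gamma$ show that $\Gamma$ is fixed. ∎

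### D.1 The Dimension Formula

*Proof of Theorem 10.* Consider a vector $(\delta,\mu)$, where $\delta$ is a plain direction and $\mu=\dot\lambda$. Suppose that the sheets $\Delta$ in layers below $\ell(\Gamma)$ are fixed with constants $\mu_\Delta$. Near a marked point $q$ of $\Delta\prec\Gamma$, differentiating (3) gives
$$\dot z_\Gamma-\mu_\Gamma z_\Gamma=\text{affine}+\big(\dot\gamma+\mu_\Delta\gamma-\mu_\Gamma\gamma\big)[z_\Delta]_+,\qquad\gamma=\gamma_{\Gamma\Delta}(q).$$
The coefficient in parentheses is the linearization of (E2). Near double points with $\Delta\not\prec\Gamma$, the left side is affine. By Lemmas 20(1) and 19(1), the sheet $\Gamma$ is fixed with constant $\mu_\Gamma$ if and only if its equations (E1) and (E2) hold to first order.

Suppose now that all sheets are fixed. Near $p_\Gamma$,
$$\dot f=\text{affine}+(\dot\gamma+\mu_\Gamma\gamma)[z_\Gamma]_+,\qquad\gamma=\gamma_{{\rm out},\Gamma}(p_\Gamma).$$
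By Lemma 19(2), $\dot f$ vanishes on all chambers if and only if (E3) and (E4) hold to first order. The linearization of (E5) says that $\dot f$ vanishes at the relevant points off $U$.

Together with Lemma 20(2), this shows that $(\delta,\mu)\mapsto\delta$ maps $\ker J$ onto the infinitesimal symmetries. The map is injective by (E1). Hence $\dim_{\rm fun}(\theta)=\operatorname{rank}J-s$. Counting the rows of $J$ gives the bound.

For the local statement, put $\Sigma(\theta)=\{S(x):x\in\Omega,\ Z(x)=\emptyset\}$. The level sets of $\Sigma$ form a finite semi-algebraic partition of $\Theta$. So almost every $\theta$ has a neighborhood on which:

- $\Sigma$ is constant;
- all parameters are generic and satisfy (G1) at every input;
- the polynomial map $\Psi(\eta)=(f^S(\eta))_{S\in\Sigma(\theta)}$ has constant rank, necessarily $\dim_{\rm fun}(\theta)$.

Let $\eta$ be close to $\theta$. Then it has the same activation pattern as $\theta$ at a fixed sample point for each mask in $\Sigma(\theta)$. If $f_\eta=f_\theta$, its labeling is therefore that of $\theta$, and it satisfies (E1)–(E5). By (5), these equations imply $\Psi(\eta)=\Psi(\theta)$.

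In turn, $\Psi(\eta)=\Psi(\theta)$ implies that every affine piece of $f_\eta$ is a piece of $f_\theta$. Only finitely many continuous functions can be assembled from these pieces, since a single piece must be used on each component of the complement of their pairwise coincidence sets. As $f_\eta\to f_\theta$ pointwise when $\eta\to\theta$, we get $f_\eta=f_\theta$ for $\eta$ close enough.

Thus the fiber, the solution set of (E1)–(E5) and the level set of $\Psi$ coincide near $\theta$. The constant rank theorem completes the proof. ∎

### D.2 One Sheet per Neuron

*Proof of Theorem 11.* Here $X=\Omega$, and the activations $a_v$ form a system of units. By Lemmas 17 and 18, the $a_u^v$ form a basis of the functions in $V_{\ell(v)-1}$ that vanish near $B_v$.

(1) Along $\xi_{vu}$ we have $\dot z_v=a_u^v$. The support of $a_u^v$ is connected, contains $B_u$ and misses $B_v$. Therefore $\dot a_v=\epsilon\,a_u^v$. The compensation in $\xi_{vu}$ then makes $\dot z_{v'}=0$ for all $v'\ne v$, including the output. Similarly, the scaling of $v$ has $\dot z_v=z_v$ and $\dot z_{v'}=0$ for $v'\neq v$.

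So all these directions are infinitesimal symmetries. They are independent because, for each $v$, the functions $z_v$ and $a_u^v$ are independent.

Conversely, let $\delta$ be an infinitesimal symmetry. By Lemma 20, each $\dot z_v-\mu_vz_v$ lies in $V_{\ell(v)-1}$ and vanishes near $B_v$. It is thus a combination of the $a_u^v$. After subtracting scalings and directions $\xi_{vu}$, we may assume that all $\dot z_v$ vanish. Then
$$\dot\alpha_v+\sum_u\dot w_{vu}a_u=0$$
for every $v$, including the output. Lemma 17 gives $\delta=0$.

(2) Let $\eta$ have the same signs as $\theta$. Assume inductively that its activations in layers below $\ell(v)$ are units. Then $z_v^\eta$ lies in $V_{\ell(v)-1}$ and vanishes on $B_v$. By Lemma 14, it is a positive multiple of $z_v$ near $B_v$. Hence $z_v^\eta\in\mathcal C_v$, and $a_v^\eta$ is a unit.

Conversely, given $\zeta_v\in\mathcal C_v$ for all $v$, the functions $[\zeta_v]_+$ form a system of units. Expanding each $\zeta_v$ and $f_\theta$ by Lemma 17 gives a unique dense parameter with these preactivations and this output.

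(3) The infinitesimal symmetries in the plain architecture are the dense ones whose skip-connection part is zero. The scalings have this property. By (1), the space of all such directions has dimension $N+D-\operatorname{rank}\Xi$. ∎

### D.3 Matrix Completion

*Proof of Theorem 12.* **A low-rank matrix with prescribed signs.** Define:

- $Y\in\mathbb R^{(n+1)\times n}$, with columns $2e_i-e_{n+1}$;
- $P=I+2\cdot\mathbf 1\mathbf 1^\top\in\mathbb R^{(n+1)\times(n+1)}$;
- $Q\in\mathbb R^{n\times(n+1)}$, with $Q_{j,n+1}=3$, and, for $i\le n$, $Q_{ji}=2$ if $(j,i)\in G$ and $Q_{ji}=1$ otherwise.

Then $P$ is invertible, and $P$, $PY$ and $Q$ have positive entries. The entries of $QY$ are $1$ on $G$ and $-1$ off $G$. Choose a matrix $R$ of rank $r$ with entries in $(-1,1)$, and set
$$M=\begin{pmatrix}P&PY\\ Q&QY+R\end{pmatrix}\in\mathbb R^{d\times d}.$$
The Schur complement of $P$ is $R$, so $M$ has rank $n+1+r$. Its positive entries form the set $\widehat G$ consisting of the first three blocks and the copy of $G$ in the fourth. All other entries are negative.

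The row space of $M$ contains a positive vector, so it has a basis of positive vectors. Hence $M=W^{(4)}W^{(3)}$, where $W^{(3)}$ has $n+1+r$ rows and positive entries.

**The network.** Let the first layer compute $y=[x]_+$. Give the second layer the preactivations
$$z_i=y_i-2\sum_{k\ne i}y_k-1 .$$
The sum of any two of these has negative coefficients and a negative constant term. So at most one is positive at any input.

The third layer has weights $W^{(3)}$ and positive biases, and is always active. The fourth has weights $W^{(4)}$, with biases chosen so that its preactivations are $\sum_iM_{ji}[z_i]_+-\beta_j$ with all $\beta_j>0$. The output weights are $1$, and the output bias is $b$.

We take a small neighborhood of this parameter as our open set. Functional dimension is invariant under scaling. We may therefore work on the slice where the diagonal entries of $W^{(1)}$ and $W^{(2)}$ and the output weights equal $1$. All the sign properties above persist on this slice, and the first layer still maps onto the nonnegative orthant. Consequently,
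$$f_\theta=b+\sum_{(j,i)\in\widehat G}[M_{ji}z_i-\beta_j]_+ . \tag{6}$$
We discard a null set, so that $\theta$ is generic and, for each $i$, the thresholds $\beta_j/M_{ji}$ are distinct.

**Infinitesimal symmetries.** Let $\delta$ be an infinitesimal symmetry tangent to the slice. Each first-layer hyperplane meets $U$: make a different coordinate $y_i$ large and use (G3). By Lemma 20, the derivative of each first-layer preactivation is a multiple of that preactivation. The normalization forces this multiple to be zero.

Now use $y$ as the coordinate on the open positive orthant. Each $z_i$ takes all positive values there. Comparing the derivative of (6) on the successive slabs between the thresholds gives $\dot b=0$. It also shows that each affine function $M_{ji}z_i-\beta_j$ of $y$, with $(j,i)\in\widehat G$, has derivative zero.

The coefficient of $y_i$ gives $\dot M_{ji}=0$. The other linear coefficients give $\dot W^{(2)}=0$. The constant terms give
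$$M_{ji}\,\dot b^{(2)}_i=\dot\beta_j\qquad\text{for }(j,i)\in\widehat G .$$
If $\dot b^{(2)}_1\ne0$, these equations force the positive upper left block of $M$ to have rank one. That block is invertible and has size at least two, so $\dot b_1^{(2)}=0$. The first column of $M$ then gives $\dot\beta=0$, and the first row gives $\dot b^{(2)}=0$.

Thus $\delta$ fixes, to first order, the first two layers, $\beta$, $b$ and the entries of $M$ in $\widehat G$. Conversely, every direction with this property is an infinitesimal symmetry by (6).

**Counting.** Consider the map from the slice to the following data:

- the first two layers, with $2d^2$ free coordinates;
- $\beta$ and $b$, with $d+1$ coordinates;
- the three positive blocks of $M$, with $d^2-n^2$ coordinates;
- the Schur complement $R$, on the manifold of rank-$r$ matrices.

This map is a submersion. Indeed, multiplication of full-rank factors is a submersion onto the matrices of rank $n+1+r$, the last two items are coordinates on that manifold, and $\beta$ can be varied through the fourth-layer biases.

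The infinitesimal symmetries are exactly the directions that fix the first three items and the entries of $R$ in $G$. For almost every $R$, the projection onto these entries has differential of rank $\rho_r(G)$. Hence, almost everywhere,
$$\dim_{\rm fun}(\theta)=2d^2+(d+1)+(d^2-n^2)+\rho_r(G).\qquad∎$$
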